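# Estimating a Nearly Singular Spot Covariance Matrix from High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** How close to singular can a spot covariance matrix be and still be estimable under the quasi-likelihood loss? We find the minimax risk, up to constants, as a function of the number of returns $n$, the Hölder smoothness $\beta$ and the condition number $\kappa$. The result holds in every fixed dimension $d\ge2$ and for every spectrum. Consistent estimation is possible exactly when $\kappa=o(n^{c})$, where $c=\min\{2\beta,\,6\beta/(2\beta+1),\,5/2\}$. Kernel estimators are optimal for $\beta\le1$. For $\beta>1$ they become suboptimal at $\kappa=n^{2/(2\beta-1)}$ and inconsistent at $\kappa=n^2$, whatever the kernel and bandwidth. In that case a convex quasi-likelihood estimator attains the minimax rate without knowing the spectrum. Finite activity jumps do not change the rate.

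***Keywords:*** high-frequency data; spot covariance; condition number; quasi-likelihood loss; minimax rate

MSC: 62G05, 62C20, 62H12.

## 1 Introduction

Hedge ratios and minimum-variance portfolios are sensitive to the small eigenvalues of the spot covariance matrix. When assets are strongly correlated, an estimate can be accurate in every entry and still be useless for these purposes.

Mustafayeva and Wang (2019) give entrywise limit theory for the kernel covariance estimator. They then feed its Cholesky factor into forecasts, which they score by three losses, including the quasi-likelihood loss. Their nondegeneracy assumption restricts only the diagonal, so correlations may be arbitrarily close to one. We ask how much collinearity the kernel estimator tolerates under this loss, and whether another estimator tolerates more.

Two lines of work bear on the question. The first is local estimation of volatility: see Foster and Nelson (1996), Kristensen (2010) and Figueroa-López and Li (2020), and Bibinger et al. (2019) for matrices. It measures absolute errors. The usual squared error $n^{-2\beta/(2\beta+1)}$ gives a quasi-likelihood bound of $\kappa^2n^{-2\beta/(2\beta+1)}$, which says nothing once $\kappa\ge\sqrt n$. Yet for a constant matrix, the sample covariance has a risk that does not depend on $\kappa$ (James and Stein, 1961).

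The second line concerns rank. In the work closest to ours, Reiß and Winkelmann (2023) show that averaging over time inflates small eigenvalues when eigenvectors move. For $\beta\le1$ they obtain optimal detection rates for rank tests, namely $n^{-2\beta}$ under a spectral gap. Steck (2026) extends their test to models with drift. These papers test whether an eigenvalue vanishes. To our knowledge, the optimal relative accuracy for the whole matrix has not been determined when $\kappa$ grows.

We make three contributions. Put $\nu=1+\kappa/n^2$ and
$$
r=\kappa^{\frac1{2\beta+1}}\Big(\frac{\nu}{n}\Big)^{\frac{2\beta}{2\beta+1}}+\Big(\frac{\nu^2}{n}\Big)^{\frac{2\beta}{2\beta+1}}. \tag{1}
$$
First, the best kernel estimator has risk of order $\min\{1,r+\sqrt\kappa/n\}$. Second, the minimax risk has order $\min\{1,r\}$. For $\beta>1$ we attain it with a bandwidth-free estimator, which recovers eigenvalues even below the inflation caused by a single sampling interval. Third, an affine-invariant threshold preserves this rate under jumps.

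Several tools are borrowed. The correction (4) below is the classical conversion of cell averages to point values. The convex sum-of-squares parametrization follows an idea of Marteau-Ferey et al. (2020) and Muzellec et al. (2021). The upper bound starts from the basic inequality of M-estimation (van de Geer, 2000), and the lower bound uses Assouad's method (Tsybakov, 2009).

Section 2 treats continuous prices and Section 3 adds jumps. Section 4 compares the rates, Section 5 gives a portfolio application, and Section 6 concludes. Proofs are in the appendices.

## 2 Covariance Estimation under Quasi-Likelihood Loss

### 2.1 Theoretical Setup and the Two Estimators

Fix $d\ge2$ and let
$$
dX(t)=\mu(t)\,dt+\theta(t)\,dW(t),\qquad \Sigma(t)=\theta(t)\theta(t)^\top,\qquad t\in[0,1],
$$
where $W$ is a standard Brownian motion in $\mathbb R^d$. We observe $X$ at $t_i=i\delta$, where $\delta=1/n$ and $n\ge3$. The cell $D_i=(t_{i-1},t_i]$ has midpoint $s_i$. Put
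$$
Y_i=\sqrt n\,\{X(t_i)-X(t_{i-1})\},\qquad Q_i=Y_iY_i^\top .
$$

Matrix norms are Frobenius norms, and $\preceq$ is the positive semidefinite order. Write $\beta=m+\gamma$, with $m\ge0$ an integer and $0<\gamma\le1$. The norm $\|G\|_\beta$ is the largest of the supremum norms of $G,\dots,G^{(m)}$ and the $\gamma$-Hölder constant of $G^{(m)}$.

The quasi-likelihood loss, with its minimum subtracted, is
$$
\ell(\Sigma,H)=\operatorname{tr}(H^{-1}\Sigma)-\log\det(H^{-1}\Sigma)-d .
$$
We set $\ell=\infty$ if the symmetric matrix $H$ is not positive definite. Higher-order kernels can produce such matrices, so we use $\bar\ell=\min\{\ell,1\}$ and the risk
$$
\mathcal R(H)=\mathrm E\int_0^1\bar\ell\big(\Sigma(t),H(t)\big)\,dt .
$$

**Kernel estimators.** Every kernel covariance estimator has the form
$$
\widehat\Sigma^w(\tau)=\sum_{i=1}^n w_i(\tau)Q_i . \tag{2}
$$
For upper bounds, fix a Lipschitz kernel $K$ on $\mathbb R$, supported in $[0,1]$, with $\int K=1$ and $\int u^kK(u)\,du=0$ for $1\le k\le2m$. Put $K_h=K(\cdot/h)/h$. Let $\widehat\Sigma^K$ be the estimator with weights
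$$
w_i(\tau)=\delta K_h\big(\pm(t_{i-1}-\tau)\big), \tag{3}
$$
taking the plus sign for $\tau\le1/2$ and the minus sign otherwise.

**The quasi-likelihood estimator.** First correct the products of returns:
$$
T_i=Q_i-\tfrac1{24}(Q_{i+1}-2Q_i+Q_{i-1}). \tag{4}
$$
For $i=1$ and $i=n$, use the second differences centred at $2$ and $n-1$.

Given a constant $\Gamma$, let $\mathcal C$ consist of the everywhere positive definite functions $P=G^\top G$, where $G$ has $d$ columns and any finite number of rows, and
$$
\|G\|_\beta^2\le\Gamma\int_0^1\|G(t)\|^2dt . \tag{5}
$$
Stacking rows shows that $\mathcal C$ is a convex cone. On it, consider the convex criterion
$$
\mathcal Q(P)=\frac1n\sum_{i=1}^n\operatorname{tr}\{P(s_i)T_i\}-\int_0^1\log\det P(t)\,dt .
$$
Let $\widehat P$ minimize $\mathcal Q$ to within $1/n$, and put $\widehat\Sigma^{QL}=\widehat P^{-1}$. If the infimum is $-\infty$, put $\widehat P=I$. A measurable choice exists because $\mathcal C$ is separable and $\mathcal Q$ is continuous in the supremum norm.

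### 2.2 Asymptotic Properties of the Estimators

Fix $L>\sqrt d$. Let $\Sigma_0$ be positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and condition number $\kappa=\lambda_1/\lambda_d$. It may depend on $n$.

**Assumption 1.** The pair $(\mu,\theta)$ is independent of $W$.

We therefore condition on the coefficients and treat them as deterministic.

**Assumption 2.** $\Sigma(t)=A(t)\Sigma_0A(t)^\top$, where $\|A\|_\beta\le L$ and $\sup_t\|A(t)^{-1}\|\le L$.

This covers matrices with smooth eigenvectors and smooth log-eigenvalues, and requires no spectral gap. It also covers constant correlation with smooth positive volatilities: take $A=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ and let $\Sigma_0$ be the correlation matrix.

**Assumption 3.** $\mu(t)^\top\Sigma(t)^{-1}\mu(t)\le L^2$ for all $t$.

This bounds the ratio of drift to volatility in every direction. The remark ending Appendix D allows an additional Lipschitz drift, such as the Itô term of log-prices when $\beta>1$.

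Let $\mathcal P(\Sigma_0)$ be the class of models satisfying these assumptions. Constants $c,C>0$ depend only on $d,\beta,L,K,\Gamma$, and never on $n$ or $\Sigma_0$.

**Theorem 1.** *Let $\beta>0$.*

*(a) With $h=\min\{(n\kappa)^{-1/(2\beta+1)},\kappa^{-1/2}\}$,*
$$
\sup_{\mathcal P(\Sigma_0)}\mathcal R(\widehat\Sigma^K)\le C\big(r+\sqrt\kappa/n\big).
$$

*(b) There is one model in $\mathcal P(\Sigma_0)$, with $A$ affine in $t$, under which all deterministic real weights satisfy*
$$
\mathcal R(\widehat\Sigma^w)\ge c\min\{1,\sqrt\kappa/n\}.
$$

*(c) Under the same model, all nonnegative weights, even data-dependent ones, satisfy*
$$
\mathcal R(\widehat\Sigma^w)\ge1-Cn/\sqrt\kappa .
$$

*Proof.* See Appendix A. ∎

Part (c) covers nonnegative kernels combined with cross-validation, thresholding or an oracle choice of bandwidth. The next theorem is the main result.

**Theorem 2.** *For every $\beta>0$, $n\ge3$ and $\Sigma_0$,*
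$$
c\min\{1,r\}\le\inf_H\sup_{\mathcal P(\Sigma_0)}\mathcal R(H)\le C\min\{1,r\},
$$
*where the infimum is over all estimators, including those that know $\Sigma_0$. For $\beta\le1$, the upper bound is attained by $\widehat\Sigma^K$. For $\beta>1$, it is attained simultaneously for all $\Sigma_0$ by $\widehat\Sigma^{QL}$, with any fixed $\Gamma\ge\Gamma_0(d,\beta,L)$.*

*Proof.* The two terms of (1) come from perturbing a hedge ratio and a residual variance. For the upper bound, we show that (5) controls each eigendirection on its own time scale, and we bound the noise on these nested scales. Appendix B gives the details. ∎

**Remark: the bivariate case.** Let $dX_1=dW_1$ and $dX_2=b(t)\,dX_1+\kappa^{-1/2}dW_2$. A position hedged with the ratio $b(\tau)$ has variance
$$
\kappa^{-1}+\{b(s)-b(\tau)\}^2
$$
at time $s$. Estimator (2) applies this one hedge to every return. When $b'\asymp1$, only about $n/\sqrt\kappa$ returns are then informative about the first term.

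The criterion $\mathcal Q$ lets the hedge move from cell to cell. Movement within a cell still adds a variance of about $b'(s_i)^2\delta^2/12$. Correction (4) removes this from the mean, but the extra noise remains and produces the factor $\nu$.

## 3 Jump Case: Affine-Invariant Threshold Estimation

Suppose that we observe $X+J$. Here $J$ is an independent compound Poisson process with intensity at most $L$ and an arbitrary jump law. Let $\widetilde Y_i$ be the normalized returns of $X+J$.

A jump of small Euclidean norm can be very large relative to the least volatile direction. We therefore compare each return with its neighbours in the matrix order. This combines the truncation of Mancini (2009) with local standardization, as in Lee and Mykland (2008) and Boudt et al. (2011).

Put $\alpha=(2\beta-2)/(2\beta+1)$. Let $\epsilon=\alpha/4$ if $\beta>1$ and $\epsilon=1/6$ otherwise, and let $q=1+d\lceil8/\epsilon\rceil$. Define
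$$
S_i=\sum_{0<|l-i|\le q}\widetilde Y_l\widetilde Y_l^\top,\qquad
\widetilde Q_i=\widetilde Y_i\widetilde Y_i^\top\,\mathbf 1\{\widetilde Y_i\widetilde Y_i^\top\preceq n^\epsilon S_i\}.
$$

**Theorem 3.** *Replace $Q_i$ by $\widetilde Q_i$ in the estimators of Theorem 2. Their risk remains at most $C\min\{1,r\}$, uniformly over $\mathcal P(\Sigma_0)$ and all jump laws. The lower bound of Theorem 2 also remains valid.*

*Proof.* See Appendix C. ∎

## 4 Comparison of the Rates

By (1), $r\to0$ if and only if
$$
\kappa/n^{2\beta}\to0,\qquad \kappa^{2\beta+1}/n^{6\beta}\to0,\qquad \kappa^2/n^5\to0 .
$$
This is the threshold stated in the abstract.

By Theorems 1 and 2, the best deterministic weights have worst-case risk of order $\min\{1,r+\sqrt\kappa/n\}$. When $r\to0$, they are therefore optimal exactly when $\kappa^{2\beta-1}=O(n^2)$.

| $\beta$ | Kernels optimal up to $\kappa\asymp$ | Kernels consistent for $\kappa\ll$ | Consistency possible for $\kappa\ll$ |
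|---|---|---|---|
| $1/2$ | always optimal | $n$ | $n$ |
| $1$ | always optimal | $n^2$ | $n^2$ |
| $3/2$ | $n$ | $n^2$ | $n^{9/4}$ |
| $2$ | $n^{2/3}$ | $n^2$ | $n^{12/5}$ |
| $\ge5/2$ | $n^{2/(2\beta-1)}$ | $n^2$ | $n^{5/2}$ |

At $\kappa=n^2$ and $\beta>1$, the kernel risk stays bounded away from zero, while $\widehat\Sigma^{QL}$ has risk $O(n^{-\alpha})$. The exponent $\alpha$ approaches the parametric value $1$ as $\beta$ grows.

## 5 Applications: Minimum-Variance Portfolios

Let $\pi(H)=H^{-1}\mathbf 1/(\mathbf 1^\top H^{-1}\mathbf 1)$. The relative excess variance from using $H$ in place of $\Sigma$ is
$$
e(\Sigma,H)=\frac{\pi(H)^\top\Sigma\,\pi(H)}{\pi(\Sigma)^\top\Sigma\,\pi(\Sigma)}-1,
$$
with $e=\infty$ if $H$ is not positive definite.

**Corollary 1.** *The estimators of Theorems 2 and 3 satisfy*
$$
\mathrm E\int_0^1\min\{1,e(\Sigma(t),\widehat\Sigma(t))\}\,dt\le Cr .
$$

*Proof.* Let $F=\theta^\top H^{-1}\theta$, and let $u$ be the unit vector along $\theta^{-1}\mathbf 1$. Then
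$$
e=\frac{|Fu-(u^\top Fu)u|^2}{(u^\top Fu)^2}.
$$
If $\ell\le1$, Lemma 4(iii) gives $e\le49\|F-I\|^2\le C\ell$. Hence $\min\{1,e\}\le C\bar\ell$. ∎

## 6 Concluding Remarks

The minimax quasi-likelihood rate depends on the spectrum only through the condition number. Kernel averaging is optimal for rough covariance paths, but it cannot fully exploit the smoothness of nearly singular ones. No finite degree of smoothness permits consistency beyond $\kappa=n^{5/2}$.

We have taken $\beta$ and $L$ as known, and for $\beta\le1$ the bandwidth also uses $\kappa$. Leverage, microstructure noise and the numerical solution of the convex program are not treated.

## Appendix A. Proof of Theorem 1

### A.1 Notation

Absorb the eigenvectors of $\Sigma_0$ into $A$ and rescale $X$. We may then assume
$$
\theta(t)=A(t)\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_d}),\qquad\lambda_1=1,\quad\lambda_d=1/\kappa .
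$$
Write $\langle f\rangle_B$ for the average of $f$ over an interval $B$. The $Y_i$ are independent and Gaussian, with covariances $\bar\Sigma_i=\langle\Sigma\rangle_{D_i}$. Put
$$
\nu_j=1+\delta^2/\lambda_j,\qquad V_\tau(s)=\theta(\tau)^{-1}\theta(s).
$$
Then $\nu_d=\nu$, $V_\tau(\tau)=I$, and
$$
\|e_j^\top V_\tau\|_\beta\le C\lambda_j^{-1/2}\le C\sqrt\kappa . \tag{6}
$$

Since $\mathcal R\le1$, in each upper bound we may assume that the claimed rate is below a small constant. This forces $n$ to be large, because $r\ge n^{-2\beta/(2\beta+1)}\ge1/n$.

All lower bounds use $\mu=0$ and
$$
A=I+b\,e_de_1^\top+a\,e_de_d^\top . \tag{7}
$$
This is admissible when $\|a\|_\beta$ and $\|b\|_\beta$ are small, since $L>\sqrt d$. Here $Y_{i1}\sim N(0,1)$ and
$$
Y_{id}\mid Y_{i1}\sim N(\langle b\rangle_{D_i}Y_{i1},v_i),\qquad
v_i=\langle b^2\rangle_{D_i}-\langle b\rangle_{D_i}^2+\kappa^{-1}\langle(1+a)^2\rangle_{D_i}. \tag{8}
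$$
The other coordinates are independent of these two and have a fixed law.

### A.2 Mean and variance

The bandwidth satisfies $\kappa h^2\le1$, $\kappa h^{2\beta}\le r$ and $(nh)^{-1}\le r+\sqrt\kappa/n$. We may assume $\delta\le h\le1/4$.

By (6), $V_\tau$ is bounded on $|s-\tau|\le2h$, and differs there from its Taylor polynomial of degree $m$ by $O(\sqrt\kappa h^\beta)$. Up to an error of the same order, $V_\tau V_\tau^\top$ is therefore a polynomial of degree at most $2m$ with value $I$ at $\tau$. Lemma 5(i) and the conditions on $K$ give
$$
\begin{aligned}
\mathrm E\,\theta(\tau)^{-1}\widehat\Sigma^K(\tau)\theta(\tau)^{-\top}
&=\int K_h(\pm(s-\tau))V_\tau(s)V_\tau(s)^\top ds+O\big((nh)^{-1}\big)\\
&=I+O\big(\sqrt\kappa h^\beta+(nh)^{-1}\big).
\end{aligned}
$$
Each entry has variance at most $C\sum_iw_i^2\le C/(nh)$. Lemma 4(i) proves (a).

### A.3 Lower bounds for weighted sums

In (7), take $a=0$ and $b(t)=c_0t$, with $c_0>0$ small. Fix $\tau$ and put $Z_i=\theta(\tau)^{-1}Y_i$. By (8),
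$$
Z_{id}=c_0\sqrt\kappa\,(s_i-\tau)Z_{i1}+\varsigma\eta_i,\qquad\varsigma^2=1+c_0^2\kappa\delta^2/12, \tag{9}
$$
where all the $Z_{i1}$ and $\eta_i$ are independent standard normals.

For (b), put $u_i=\operatorname{Var}Z_{id}=\langle1+c_0^2\kappa(\cdot-\tau)^2\rangle_{D_i}$. Jensen's inequality gives
$$
\sum_iu_i^{-2}\le n\int_{\mathbb R}(1+c_0^2\kappa s^2)^{-2}ds\le Cn/\sqrt\kappa .
$$
Let $E_j=\sum_iw_iZ_{ij}^2-1$. If $\sum_iw_i<1/2$, then $\mathrm EE_1^2\ge1/4$. Otherwise, by Cauchy–Schwarz,
$$
\mathrm EE_d^2\ge2\sum_iw_i^2u_i^2\ge\frac{2(\sum_iw_i)^2}{\sum_iu_i^{-2}}\ge c\sqrt\kappa/n .
$$
A Gaussian polynomial $E$ of degree two satisfies $\mathrm EE^4\le81(\mathrm EE^2)^2$. The Paley–Zygmund inequality then gives $\mathrm E\min\{1,E^2\}\ge c\min\{1,\mathrm EE^2\}$. Apply Lemma 4(i) and integrate over $\tau$.

For (c), the ratios $Z_{id}/Z_{i1}$ are Cauchy with scale $\varsigma$, by (9). Their centres lie on a lattice of spacing $c_0\sqrt\kappa\delta$. By unimodality, the sum of their densities is everywhere at most
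$$
(\pi\varsigma)^{-1}+(c_0\sqrt\kappa\delta)^{-1}\le Cn/\sqrt\kappa .
$$
So, with probability at least $1-Cn/\sqrt\kappa$, we have $|Z_{id}|>5|Z_{i1}|$ for every $i$. On this event $\sum_iw_iZ_{id}^2\ge25\sum_iw_iZ_{i1}^2$ for all nonnegative weights. Thus $\theta(\tau)^{-1}\widehat\Sigma^w(\tau)\theta(\tau)^{-\top}$ is singular or has condition number at least $25$. Lemma 4(iii) gives $\bar\ell=1$, and integration over $\tau$ proves (c). ∎

## Appendix B. Proof of Theorem 2

### B.1 The lower bound

Let $\psi$ be smooth, supported in $(0,1)$, and equal to $1$ on $[1/3,2/3]$. For $1/h$ an integer and $\omega\in\{0,1\}^{1/h}$, put
$$
g_\omega(t)=c_1h^\beta\sum_{l=0}^{1/h-1}\omega_l\,\psi(t/h-l).
$$
Then $\|g_\omega\|_\beta\le Cc_1$. We take $c_1$ small relative to $c_0$. Two values of $\omega$ are neighbours if they differ in one coordinate, and a tilde marks quantities belonging to a neighbour.

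Suppose that the laws of neighbours have squared Hellinger distance at most $1/2$. Suppose also that $\bar\ell(\Sigma,\widetilde\Sigma)\ge\Delta$ on the middle third of the block where they differ. By Lemma 4(ii), the two losses of any estimate on that block sum to at least $ch\Delta$. The total variation distance is bounded away from one, so the same holds for the two expected losses. Averaging over $\omega$ and summing over blocks bounds the minimax risk below by $c\Delta$.

Squared Hellinger distance is subadditive over products. Between $N(x,v)$ and $N(\tilde x,\tilde v)$ it is at most
$$
C\,\frac{(x-\tilde x)^2+(\sqrt v-\sqrt{\tilde v})^2}{\min\{v,\tilde v\}}. \tag{10}
$$

*First term.* Take $a=0$ and $b=c_0t+g_\omega$. If $\beta\ge1$, then $b'\ge c_0/2$, so $v_i\ge c(\delta^2+\kappa^{-1})=c\nu/\kappa$. The triangle inequality for standard deviations gives
$$
\langle b-\tilde b\rangle_{D_i}^2+(\sqrt{v_i}-\sqrt{\tilde v_i})^2\le\langle(b-\tilde b)^2\rangle_{D_i}.
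$$
By (8) and (10), the squared Hellinger distance is at most $Cc_1^2nh^{2\beta+1}\kappa/\nu$. Choose $h\asymp\{\nu/(n\kappa)\}^{1/(2\beta+1)}$.

The $(d,1)$ entry of $\theta^{-1}\widetilde\Sigma\theta^{-\top}$ is $\sqrt\kappa(\tilde b-b)$. By Lemma 4(i), we may take $\Delta=c\min\{1,\kappa h^{2\beta}\}$. This gives the first term of (1), truncated at one.

If $\beta<1$, use $v_i\ge1/\kappa$ instead. This gives the same bound with $1$ in place of $\nu$. Only a constant is lost: $\nu\le2$ when $\kappa\le n^2$, and the bound is already of constant order when $\kappa>n^2$.

*Second term.* Take $b=c_0t$ and $a=g_\omega$. Then $v_i\ge c\nu/\kappa$ and $|v_i-\tilde v_i|\le C\kappa^{-1}\langle|a-\tilde a|\rangle_{D_i}$. The squared Hellinger distance is therefore at most $Cc_1^2nh^{2\beta+1}/\nu^2$. Choose $h\asymp\min\{1,(\nu^2/n)^{1/(2\beta+1)}\}$.

The $(d,d)$ entry of $\theta^{-1}\widetilde\Sigma\theta^{-\top}$ is $(1+\tilde a)^2/(1+a)^2$. We may thus take $\Delta=ch^{2\beta}$, which completes the lower bound.

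### B.2 A deterministic inequality

If $\beta\le1$ and $r\le1$, then $\kappa\le n^2$. Hence $\kappa^{2\beta-1}\le n^2$, which gives $\sqrt\kappa/n\le r$. Theorem 1(a) settles this case.

From now on, let $\beta>1$ and let $r$ be small. We have $\|\theta^{-1}\|_\beta^2\le C(d,\beta,L)\kappa$ and $\|\theta(t)^{-1}\|^2\ge\kappa/L^2$. So $\Sigma^{-1}\in\mathcal C$ whenever $\Gamma\ge\Gamma_0(d,\beta,L)$.

Take any $P=G^\top G\in\mathcal C$ and put
$$
M=G\theta,\qquad N=M^\top M-I,\qquad\ell(t)=\ell(\Sigma(t),P(t)^{-1}),\qquad\mathcal L=\int_0^1\ell(t)\,dt .
$$
Let $U_i=\theta(s_i)^{-1}T_i\theta(s_i)^{-\top}$, and define a symmetric matrix of signed measures by
$$
\Xi(B)=\frac1n\sum_{i:\,s_i\in B}U_i-\operatorname{Leb}(B)\,I .
$$
Since $\ell=\operatorname{tr}N-\log\det(I+N)$,
$$
\mathcal Q(P)-\mathcal Q(\Sigma^{-1})=\mathcal L+\sum_{j,k}\int N_{jk}\,d\Xi_{jk}. \tag{11}
$$

*Step 1: one time scale for each column.* Lemma 4(iii) gives $\|M\|^2\le C(1+\ell)$. Hence (5) implies $\|G\|_\beta^2\le C\kappa(1+\mathcal L)$. The column $M_j=\sqrt{\lambda_j}\,GAe_j$ therefore satisfies
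$$
\|M_j\|_\beta^2\le C\kappa\lambda_j(1+\mathcal L).
$$
Let $h_j$ be the largest power of $1/2$ with $h_j^{2\beta}\le r/(\kappa\lambda_j)$. Then $h_1\le\dots\le h_d$. Let $\mathcal B_j$ be the dyadic partition of $(0,1]$ into intervals of length $h_j$, and put $\varepsilon=\sqrt{r(1+\mathcal L)}$.

For an interval $B$ of length $h$, write $|f|_B=\sup_B|f|+h\sup_B|f'|$. This norm satisfies $|f^\top g|_B\le|f|_B|g|_B$. Every vector polynomial $p$ of degree at most $2m$ satisfies
$$
|p|_B\le C\langle|p|\rangle_B . \tag{12}
$$
For scalars this is equivalence of norms after rescaling $B$. Testing against unit vectors gives it in every dimension with the same constant.

If $h\le h_j$, the Taylor polynomial $p_j$ of $M_j$ on $B$ thus satisfies
$$
|M_j-p_j|_B\le C\varepsilon,\qquad|p_j|_B\le C\big(\langle|M_j|\rangle_B+\varepsilon\big). \tag{13}
$$

*Step 2: integration by parts.* Fix $j\le k$ and $B\in\mathcal B_j$. Then (13) applies to both $M_j$ and $M_k$. In the norm $|\cdot|_B$, the function $N_{jk}$ differs from the polynomial $p_j^\top p_k-\mathbf 1\{j=k\}$ by at most $C\varepsilon(\langle\|M\|\rangle_B+\varepsilon)$. Applying (12) to this polynomial gives
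$$
|N_{jk}|_B\le C\big\langle|N_{jk}|+\varepsilon\|M\|+\varepsilon^2\big\rangle_B .
$$

Let $\xi_{jk}$ be the step function whose value on $B\in\mathcal B_j$ is $h_j^{-1}\sup_t|\Xi_{jk}(B\cap[0,t])|$. Put
$$
\zeta_{jk}^2=\int_0^1\xi_{jk}^2\,dt,\qquad\chi_{jk}^2=\max_{B'\in\mathcal B_k}\langle\xi_{jk}^2\rangle_{B'} .
$$
These quantities do not depend on $P$, and $\zeta_{jk}\le\chi_{jk}$. We omit their subscripts in the next three displays. Integration by parts on each $B$ yields
$$
\Big|\int N_{jk}\,d\Xi_{jk}\Big|\le C\int_0^1\xi\,\big(|N_{jk}|+\varepsilon\|M\|+\varepsilon^2\big)\,dt . \tag{14}
$$
By Cauchy–Schwarz, the last two terms contribute at most $C\zeta\sqrt r(1+\mathcal L)\le C(\zeta\sqrt r+\chi\mathcal L)$.

*Step 3: the main term.* Where $\ell\le1$, Lemma 4(iii) gives $|N_{jk}|\le C\sqrt\ell$. Where $\ell>1$, we have $|N_{jk}|\le1+|M_j||M_k|$ and $|M_j|\le C\sqrt\ell$. So $|N_{jk}|\le C\sqrt\ell\,(1+|M_k|)$ everywhere.

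On each $B'\in\mathcal B_k$, (13) gives $\sup_{B'}|M_k|^2\le C(1+\langle\ell\rangle_{B'}+\varepsilon^2)$. Since $\varepsilon^2\le1+\mathcal L$,
$$
\int_0^1\xi^2(1+|M_k|)^2dt\le C(\zeta^2+\chi^2\mathcal L).
$$
Cauchy–Schwarz and (14) now give
$$
\Big|\int N_{jk}\,d\Xi_{jk}\Big|\le C\big(\zeta\sqrt{\mathcal L}+\chi\mathcal L+\zeta\sqrt r\big).
$$

Let $\mathcal E=\{\max_{j\le k}\chi_{jk}\le c_2\}$, with $c_2$ small. By (11), on $\mathcal E$ and simultaneously for all $P\in\mathcal C$,
$$
\mathcal Q(P)-\mathcal Q(\Sigma^{-1})\ge\tfrac12\mathcal L-C\Big(r+\sum_{j\le k}\zeta_{jk}^2\Big).
$$
On $\mathcal E$, the criterion is therefore bounded below, and its approximate minimizer satisfies
$$
\int_0^1\ell(\Sigma,\widehat\Sigma^{QL})\,dt\le C\Big(r+\sum_{j\le k}\zeta_{jk}^2\Big). \tag{15}
$$

### B.3 Size of the noise

It remains to show that $\mathrm E\zeta_{jk}^2\le Cr$ and $\mathrm P(\mathcal E^c)\le Cr$. We first claim that
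$$
nh_j\ge cn^\alpha,\qquad\frac{\nu_j\nu}{nh_j}\le Cr . \tag{16}
$$
Since $\nu\ge\kappa\delta^2$, we have $r\ge\kappa\delta^{6\beta/(2\beta+1)}$. Thus $h_1\ge cn^{-3/(2\beta+1)}$, which proves the first bound. The second is equivalent to $\kappa\lambda_j(\nu_j\nu/n)^{2\beta}\le Cr^{2\beta+1}$, and there are two cases.

- If $\lambda_j\ge\delta^2$, then $\nu_j\le2$, and the left side is at most $C\kappa(\nu/n)^{2\beta}$.
- If $\lambda_j<\delta^2$, then $\nu_j\le2\nu/(\kappa\lambda_j)$. Since $\kappa\lambda_j\ge1$, the left side is at most $C(\nu^2/n)^{2\beta}$.

By (1), both quantities are at most $Cr^{2\beta+1}$.

Put $\sigma_{jk}^2=\nu_j\nu_k/(nh_j)$, so that $\sigma_{jk}^2\le Cr$. For $B\in\mathcal B_j$, Lemma 5(iii) and (16) give
$$
|\mathrm E\,\Xi_{jk}(B\cap[0,t])|\le C(h_j\sqrt r+\delta)\le Ch_j\sqrt r .
$$
The $U_i$ with indices in one residue class modulo $5$ are independent. By Lemma 5(iii), their $(j,k)$ entries have $L^{2p}$ norms at most $C_p\sqrt{\nu_j\nu_k}$. Each $B$ contains at most $2nh_j$ midpoints. The Doob and Marcinkiewicz–Zygmund inequalities therefore give, for every $p\ge1$,
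$$
\xi_{jk}(t)\le C\sqrt r+\xi_{jk}^\circ(t),\qquad\mathrm E\,\xi_{jk}^\circ(t)^{2p}\le C_p\sigma_{jk}^{2p}, \tag{17}
$$
where $\xi^\circ_{jk}$ is defined from $\Xi-\mathrm E\Xi$.

Taking $p=1$ shows that $\mathrm E\zeta_{jk}^2\le Cr$. Since $r$ is small, the Jensen and Markov inequalities and a union bound over $\mathcal B_k$ give
$$
\mathrm P(\chi_{jk}>c_2)\le C_p\,h_k^{-1}\sigma_{jk}^{2p}.
$$

- If $\lambda_k\ge\delta^2$, then $\sigma_{jk}^2\le Cn^{-\alpha}$ and $h_k^{-1}\le Cn$. With $p=2/\alpha$, the probability is at most $C/n\le Cr$.
- If $\lambda_k<\delta^2$, then $\sigma_{jk}^2\le Cr\nu_k/\nu\le Cr/(\kappa\lambda_k)\le Ch_k^{2\beta}$. With $p=2$, the probability is at most $Ch_k^{4\beta-1}\le Ch_k^{2\beta}\le Cr$.

Together with (15), this proves $\mathcal R(\widehat\Sigma^{QL})\le Cr$. ∎

## Appendix C. Proof of Theorem 3

Independent jumps can be simulated and added to continuous data, so the lower bound persists.

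For the upper bound, let $r$ be small, and let $Y_i$ still denote the returns of $X$. With probability at least $1-C/n$, the following three statements hold.

1. There are at most $n^{\epsilon/2}$ jumps, and any two lie more than $2q$ cells apart.
2. $Q_l\preceq n^{\epsilon/2}\bar\Sigma_i$ whenever $|l-i|\le q$.
3. For every $i$, the sum $\sum_{0<|l-i|\le q}Q_l$, with any one term removed, dominates $n^{-\epsilon/2}\bar\Sigma_i$.

The first follows from Poisson tails, because the expected number of close pairs is $O(1/n)$. By Lemma 5(i) and (ii), the vectors $\bar\Sigma_i^{-1/2}Y_l$ have bounded means and covariances between $cI$ and $CI$. Gaussian tails give the second statement.

For the third, choose $\lceil8/\epsilon\rceil$ disjoint groups of $d$ vectors among those remaining. The least singular value of a group is at least $d^{-1/2}$ times the least distance from one vector to the span of the others. Conditioning on the others shows that each such distance is at most $x$ with probability at most $Cx$. So the least singular value is below $n^{-\epsilon/4}$ with probability at most $Cn^{-\epsilon/4}$. All groups fail with probability at most $Cn^{-2}$, and a union bound applies.

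Work on this event. In a cell without a jump,
$$
Q_i\preceq n^{\epsilon/2}\bar\Sigma_i\preceq n^\epsilon S_i,
$$
so $\widetilde Q_i=Q_i$. In a cell with a jump, the neighbours contain none. Both $Q_i$ and $\widetilde Q_i$ then lie between $0$ and $Cn^{3\epsilon/2}\bar\Sigma_i$.

If $\beta>1$, Lemma 5(iii) and (16) show that each $\xi_{jk}$ changes by at most
$$
\frac{Cn^{2\epsilon}\sqrt{\nu_j\nu_k}}{nh_j}=\frac{C\sigma_{jk}\,n^{\alpha/2}}{\sqrt{nh_j}}\le C\sqrt r .
$$
Thus (17) still holds on this event, with the same $\xi_{jk}^\circ$. Section B.2 is deterministic, so the conclusion follows as before.

If $\beta\le1$, then $\theta(\tau)^{-1}\bar\Sigma_i\theta(\tau)^{-\top}$ is bounded whenever $w_i(\tau)\ne0$, and $\int|w_i(\tau)|\,d\tau\le C\delta$. The change in $\theta^{-1}\widehat\Sigma^K\theta^{-\top}$ therefore has integrated norm at most $Cn^{2\epsilon-1}=Cn^{-2/3}\le Cr$. Lemma 4(i) and the inequality $\min\{x^2,1\}\le|x|$ finish the proof. ∎

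## Appendix D. Lemmas

**Lemma 4.** *Let $\Sigma=\theta\theta^\top$ and $\widetilde\Sigma$ be positive definite, and let $H$ be symmetric.*

*(i) $\bar\ell(\Sigma,H)\asymp\min\{1,\|\theta^{-1}H\theta^{-\top}-I\|^2\}$.*

*(ii) $\bar\ell(\Sigma,\widetilde\Sigma)\le C\{\bar\ell(\Sigma,H)+\bar\ell(\widetilde\Sigma,H)\}$.*

*(iii) Let $H$ be positive definite and $F=\theta^\top H^{-1}\theta$. Then $\operatorname{tr}F\le2\ell(\Sigma,H)+2d$. If $\ell(\Sigma,H)\le1$, the eigenvalues of $F$ lie in $[1/7,7/2]$, and $\|F-I\|^2\le C\ell(\Sigma,H)$.*

*Proof.* If $H$ is not positive definite, both sides of (i) equal one and (ii) is immediate. Otherwise $\ell=\sum_a\phi(x_a)$, where the $x_a$ are the eigenvalues of $F$ and $\phi(x)=x-1-\log x$.

After truncation at one, the functions $\phi(x)$, $(x^{-1}-1)^2$ and $\log^2x$ are comparable. This proves (i). It also proves (ii), because
$$
\max_a|\log x_a|=\sup_{u\ne0}\Big|\log\frac{u^\top\Sigma u}{u^\top Hu}\Big|
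$$
is a metric.

Finally, $x\le2\phi(x)+2$ for all $x>0$. Outside $[1/7,7/2]$ we have $\phi>1$, and inside it $\phi(x)\ge c(x-1)^2$. This proves (iii). ∎

**Lemma 5.** *In the notation of Section A.1, the following hold.*

*(i) $(\mathrm EY_i)(\mathrm EY_i)^\top\preceq L^2\delta\,\bar\Sigma_i$.*

*(ii) If $r\le1$ and $|l-i|\le q$, then $\bar\Sigma_l\preceq C\bar\Sigma_i$.*

*(iii) If $\beta>1$ and $r\le1$, then $\mathrm E\{(\theta(s_i)^{-1}Y_l)_j^2\}\le C\nu_j$ for $|l-i|\le2$, and $\|\mathrm EU_i-I\|\le C\sqrt r$.*

*Proof.* Assumption 3 says that $\mu\mu^\top\preceq L^2\Sigma$. Hence
$$
(u^\top\mathrm EY_i)^2\le\int_{D_i}(u^\top\mu)^2\,dt\le L^2\delta\,u^\top\bar\Sigma_iu,
$$
which is (i).

Put $\beta_*=\min\{\beta,2\}$. For $\beta>1$ we have $6\beta/(2\beta+1)\le1+\beta_*$, and so
$$
\kappa\delta^{2\beta_*}\le\kappa\delta^{1+\beta_*}\le r . \tag{18}
$$
For $\beta\le1$, the condition $r\le1$ gives $\kappa\delta^{2\beta_*}\le1$ directly.

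For (ii), let $u$ be a unit vector. Within $q$ cells of $D_i$, the function $\theta(s)^\top u$ differs from an affine function by at most $C\delta^{\beta_*}\le C\kappa^{-1/2}$. The mean squares of an affine function over $D_i$ and $D_l$ are comparable. Therefore
$$
u^\top\bar\Sigma_lu\le C(u^\top\bar\Sigma_iu+\kappa^{-1})\le Cu^\top\bar\Sigma_iu .
$$

The first claim of (iii) follows from (6) and (i). For the second, let $V=V_{s_i}$ and $|s-s_i|\le3\delta$. By (6), $\|V'\|\le C\sqrt\kappa$ and
$$
V(s)=I+(s-s_i)V'(s_i)+O(\sqrt\kappa\,\delta^{\beta_*}).
$$
So $VV^\top$ is a quadratic polynomial with value $I$ at $s_i$, up to an error $O(\sqrt\kappa\delta^{\beta_*}+\kappa\delta^{1+\beta_*})$. By (18), this error is $O(\sqrt r)$.

For a quadratic $f$, we have $\langle f\rangle_{D_i}=f(s_i)+\delta^2f''/24$, and every second difference of its cell averages equals $\delta^2f''$. Thus (4) recovers $f(s_i)$ exactly, also in the two end cells.

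By (i), the drift adds $O(\delta\nu)$ to $\mathrm EU_i$. This is $O(\sqrt r)$, because $r\le1$ implies $(\delta\nu)^2\le\nu^2/n\le r$. ∎

**Remark: additional drift.** For $\beta>1$, the upper bound in Theorem 2 uses Assumption 3 only through the estimate $(\theta(s_i)^{-1}\mathrm EY_l)_j^2\le C\delta\nu_j$. Suppose that $\mu$ has an additional component with Lipschitz constant at most $L\sqrt{\lambda_1}$. Starting from $2n$ returns, use $(Y_{2i}-Y_{2i-1})/\sqrt2$ as the $i$th observation. Its covariance is $\bar\Sigma_i$, and with $\lambda_1=1$ the new component adds $O(\delta^{3/2})$ to its mean. Since $\delta^3/\lambda_j\le\delta\nu_j$, the upper bound is unchanged.
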